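# How many spins can a synchronous Monte Carlo step flip? Bounds for the zero-field Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

## Abstract

Synchronous Monte Carlo (SyncMC) updates all Ising spins at once by means of Gaussian auxiliary fields, at the price of a self-coupling that suppresses spin flips. We ask how much of this suppression is unavoidable. For the zero-field Sherrington–Kirkpatrick (SK) model in equilibrium, with $N\to\infty$ spins, we consider all auxiliary variables, of any computational cost, given which the spins are independent up to a relative entropy $o(N)$. For $T=1/\beta>1$ we prove that the fraction of spins flipped per step is at most $F_*/2$, where $1/F_*=\min_{v>0}[1/M(\beta^2+v)+\beta^2/v]$ and $M$ is the minimum mean-square error of a spin observed in Gaussian noise. When $T$ exceeds an absolute constant, which we do not compute, the bound is attained by an auxiliary variable built from Beta distributions. SyncMC matches it to second order in $\beta$, but not to third. For every $T<1$ the optimal fraction lies between two constant multiples of $T^2$, whereas that of SyncMC is at most $e^{-1/T}/2$. With exact conditional independence we reach the order $T^2/\sqrt{\log(1+\beta)}$.

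## I. Introduction

Gaussian auxiliary fields turn an Ising system with pairwise couplings into a mixture of systems of independent spins. Drawing the fields and the spins in turn gives a Markov chain that updates every spin at once and preserves the Boltzmann distribution [1–3]. Kabashima called this chain SyncMC, and argued that in the SK model it has the long-time structure of Parisi's solution [4].

The construction has a cost. The coupling matrix must be made positive semidefinite by a diagonal shift $c\approx2$, which couples each spin to its own previous value. At $T=0.3$ only a fraction $7\times10^{-4}$ of the spins flips per step, and Ref. [4] attributes the slower relaxation of SyncMC to this self-coupling.

Gaussian fields, however, are only one way to make the spins conditionally independent. Here we ask how many spins the best auxiliary variable can flip. We allow any variable that makes the spins independent up to a relative entropy $o(N)$, and obtain three results for the zero-field SK model in equilibrium.

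1. **An upper bound throughout the paramagnetic phase.** For $\beta<1$ the fraction of spins flipped is asymptotically at most $F_*/2$, with $F_*$ given by a one-dimensional variational formula (Sec. III).
2. **The exact optimum at high temperature.** For $\beta$ below an absolute constant the bound is attained, and SyncMC is strictly suboptimal (Sec. IV).
3. **The order of the optimum in the spin-glass phase.** For $T<1$ the optimal fraction is of order $T^2$. The exponential suppression in SyncMC is therefore not a consequence of updating synchronously (Sec. V).

Decompositions into product measures have been studied before [5–7], and our main tools are known: state evolution, the second-moment method, and recent results on the Parisi solution. To our knowledge, the optimisation problem, the formula for $F_*$ and the three results are new.

## II. Synchronous updates and their mobility

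Let $J$ belong to the Gaussian orthogonal ensemble (GOE), with variance $1/N$ off the diagonal and $2/N$ on it. Let $\pi(\sigma)\propto e^{\beta\sigma^{\mathsf T}J\sigma/2}$ on $\{\pm1\}^N$; the diagonal does not affect $\pi$. We put
$$y_i=\sum_{j\ne i}J_{ij}\sigma_j,\qquad \Delta_i(\sigma)=\operatorname{sech}^2\beta y_i .$$
The symbol $\mathbb E$ averages over all randomness, including $J$. Constants $C$ are absolute, $z$ and $z'$ are standard Gaussian variables, and "whp" means with probability tending to one as $N\to\infty$.

We use two standard facts about $J$. First, $\|J\|\le3$ whp. Second, if a set $G$ of matrices has probability at least $1/2$, then in the Frobenius norm
$$\Pr[\operatorname{dist}_F(J,G)>L]\le e^{-NL^2/4}.\tag{1}$$

*Definition.* An auxiliary variable $w$ is drawn from an arbitrary kernel that depends on $J$ and $\sigma\sim\pi$. Let $m=m(w)$ be the mean of $\pi(\cdot\mid w)$, and let $\nu_m$ be the product measure with mean $m$. Writing $\mathrm{KL}$ for the relative entropy, define
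$$\mathcal D_N=\mathbb E\,\mathrm{KL}\bigl(\pi(\cdot\mid w)\,\|\,\nu_m\bigr),\qquad F_N=\mathbb E\bigl[1-|m|^2/N\bigr].\tag{2}$$
A sequence of auxiliary variables is a *synchronous update* if $\mathcal D_N=o(N)$. It is *exact* if $\mathcal D_N=0$.

One step of the update draws $w$ and then new spins from $\nu_m$. It flips on average a fraction $F_N/2$ of the spins, and we call $F_N$ the *mobility*. In terms of the correlation function of Ref. [4], $F_N=1-C(t+1,t)$. By Marton's inequality [8], $\sigma$ can be coupled with $\sigma^\circ\sim\nu_m$ so that they differ on average at no more than $\sqrt{N\mathcal D_N/2}=o(N)$ sites.

*Gaussian observations.* Let a single spin $\sigma$ with mean $\tanh h$ be observed through $d\sigma+\sqrt d\,z$. Its mean conditional variance is
$$M_h(d)=\frac{e^{-d/2}}{\cosh h}\,\mathbb E\operatorname{sech}(h+\sqrt d\,z),\qquad e^{-d}\operatorname{sech}^2h\le M_h(d)\le e^{-d/2},\tag{3}$$
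where the lower bound is Jensen's inequality. We write $M=M_0$. With $\omega=t\sigma+\sqrt t\,z$ and $\sigma$ uniform, $M(t)=\mathbb E\operatorname{sech}^2\omega$ and $M'(t)=-\mathbb E\operatorname{sech}^4\omega$.

For a matrix $A\succeq0$, let $w=A\sigma+\xi$ with $\xi\sim\mathcal N(0,A/\beta)$. Conditioning on $w$ multiplies $\pi$ by $e^{-\beta\sigma^{\mathsf T}A\sigma/2}$ and by the exponential of a linear function. If the other spins are also known, $w$ is a Gaussian observation of $\sigma_i$ with $d=\beta A_{ii}$. Hence
$$\mathbb E(1-m_i^2)\ge\mathbb E\,M_{\beta y_i}(\beta A_{ii}),\tag{4}$$
with equality for an exact update.

SyncMC is the case $A_{ij}=J_{ij}$ for $i\ne j$ and $A_{ii}=c\ge2-o(1)$. It therefore has $\limsup F_N\le e^{-\beta}$.

*Comparison with the heat-bath rule.* Under $\nu_m$ the spin $\sigma^\circ_i$ is independent of $y_i(\sigma^\circ)$. So $1-m_i^2$ is at most the conditional mean of $(\sigma_i^\circ-\tanh\beta y_i(\sigma^\circ))^2$. Averaging over $i$ and replacing $\sigma^\circ$ by $\sigma$ gives, for every synchronous update,
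$$F_N\le\mathbb E\Delta_1+o(1).\tag{5}$$

*The planted model.* In the planted model $\sigma$ is uniform and $J=W+\beta\sigma\sigma^{\mathsf T}/N$, with $W$ an independent GOE matrix. Its density with respect to the true law of $(J,\sigma)$ is $Z/\mathbb EZ$, where $Z$ is the partition function. For $\beta<1$ this ratio has a log-normal limit [9], so an event that holds whp in the planted model also holds whp in the true one.

In particular, for $\beta<1$ the right-hand side of Eq. (5) tends to $M(\beta^2)$. The mobility of SyncMC with the smallest allowed $c$ tends to $F_{\rm G}=M(\beta^2+2\beta)$.

## III. Upper bound in the paramagnetic phase

**Theorem 1.** For $0<\beta<1$, every synchronous update satisfies $\limsup F_N\le F_*$, where
$$\frac1{F_*}=\min_{v>0}\Bigl[\frac1{M(\beta^2+v)}+\frac{\beta^2}{v}\Bigr].\tag{6}$$

As $\beta\uparrow1$, the numerical values of $M(\beta^2)$, $F_*$ and $F_{\rm G}$ are about $0.45$, $0.20$ and $0.12$.

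The proof runs a message-passing iteration on the unknown vector $m$. Although $m$ may depend on $J$ in any way, the statistics of this iteration can be recovered from those of an iteration on $\sigma$. If the mobility exceeded $F_*$, the iteration would predict $m$ with a negative mean-square error.

We use state evolution in the following form [10,11]. Let $W$ be a GOE matrix, independent of bounded site data whose empirical law converges. Let $\phi_k$ be smooth Lipschitz functions that act sitewise and may depend on the data, and set
$$g^{k+1}=\beta W\phi_k(g^k)-b_k\phi_{k-1}(g^{k-1}),\qquad b_k=\beta^2\mathbb E\phi_k',$$
with $g^0=0$ and $\phi_{-1}=0$. Then, in the limiting empirical law, $g^{k+1}$ is a centred Gaussian variable independent of the data, with variance $\beta^2\mathbb E\phi_k^2$. For two such iterations with the same $W$ the limit is jointly Gaussian, and the covariance is $\beta^2$ times the mean product of the two functions.

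### A. Reduction to a fixed mobility

Suppose that $F_*<F<\limsup F_N$. Along a subsequence, the event $\mathcal E=\{1-|m|^2/N\ge F\}$ has probability bounded below.

On $\mathcal E$, replace $m_i$ by $\sigma_i^\circ$ for $i\le j$, where $j$ is the largest index that keeps $1-|m|^2/N\ge F$. Given $J$ and the new vector $m$, the law of $\sigma^\circ$ is still $\nu_m$, and now $1-|m|^2/N=F+O(1/N)$. For the rest of this section, limits of empirical averages are taken in probability, conditionally on $\mathcal E$.

### B. Choice of the iteration

We choose numbers $a_k$ and trigonometric polynomials $f_k$ with a common period, starting from $f_0=0$ and $\mu_0=t_0=0$. For a uniform scalar spin $\sigma$, let $\Omega_k=\mu_k\sigma+\sqrt{t_k}\,z$ and
$$\mu_{k+1}=\beta^2\,\mathbb E\,\sigma\bigl(a_k\sigma+f_k(\Omega_k)\bigr),\qquad t_{k+1}=\beta^2\bigl[\mathbb E\bigl(a_k\sigma+f_k(\Omega_k)\bigr)^2-a_k^2F\bigr].\tag{7}$$
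Put $\tau_0=0$ and $\tau_k=\mu_k^2/t_k$. The smallest mean-square error in estimating $\sigma$ from $\Omega_k$ is $M_k=M(\tau_k)$.

Suppose that $M_k\ge F$, and first take $f_k(\Omega_k)=(1-a_k)\mathbb E[\sigma\mid\Omega_k]$. Then
$$\mu_{k+1}=\beta^2(1-M_k+a_kM_k),\qquad t_{k+1}=\beta^2\bigl[1-M_k+a_k^2(M_k-F)\bigr].$$
If $M_k=F$, a large $a_k$ makes $\tau_{k+1}$ as large as we wish. If $M_k>F$, the choice $a_k=M_k/(M_k-F)$ gives $\mu_{k+1}=t_{k+1}=\Psi(\tau_k)$, where
$$\Psi(\tau)=\beta^2+\frac{\beta^2}{1/F-1/M(\tau)}.$$

We have $\Psi(\tau)>\tau$ whenever $M(\tau)>F$. This is clear for $\tau\le\beta^2$, and for $\tau=\beta^2+v$ it follows from $F>F_*$ and Eq. (6). Since $\Psi$ is continuous and diverges as $M(\tau)\downarrow F$, the difference $\Psi(\tau)-\tau$ is at least some $2\epsilon>0$.

Trigonometric polynomials with rational frequencies are dense in $L^2$ of the law of $\Omega_k$. We can therefore choose $f_k$ among them with $t_{k+1}>0$ and $\tau_{k+1}\ge\tau_k+\epsilon$. After finitely many steps $M_K<F$, and we choose $f_K$ so that
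$$\mathbb E\bigl(\sigma-f_K(\Omega_K)\bigr)^2<F.\tag{8}$$

Finally, let $b_k=\beta^2\mathbb Ef_k'(\Omega_k)$ and $r_0=0$. Define trigonometric polynomials $\tilde f_k$ and numbers $r_k$ recursively by
$$\mathbb E\tilde f_k(\,\cdot+\sqrt{r_k}\,z')=f_k,\qquad r_{k+1}=\beta^2\bigl[a_k^2F+\mathbb E\bigl(\tilde f_k(\Omega_k+\sqrt{r_k}\,z')-f_k(\Omega_k)\bigr)^2\bigr].\tag{9}$$

### C. The iteration on the magnetisations

Starting from $\omega^0=\tilde\omega^0=0$, define
$$\begin{aligned}s^k&=a_km+f_k(\omega^k),&\omega^{k+1}&=\beta Js^k-b_ks^{k-1},\\ \tilde s^k&=a_k\sigma^\circ+\tilde f_k(\tilde\omega^k),&\tilde\omega^{k+1}&=\beta J\tilde s^k-b_k\tilde s^{k-1}.\end{aligned}$$

Consider the second iteration with $\sigma$ in place of $\sigma^\circ$. In the planted model the rank-one part of $J$ adds $(\mu_{k+1}+o(1))\sigma$ at each step. State evolution and Eqs. (7) and (9) then show that the empirical law of $(\sigma_i,\tilde\omega_i^k)$ tends to that of $(\sigma,\Omega_k+\sqrt{r_k}\,z')$. This carries over to the true model. It also carries over to $\sigma^\circ$, because the iteration is Lipschitz.

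The differences $g^k=\tilde\omega^k-\omega^k$ and $u^k=\tilde s^k-s^k$ obey
$$u^k=a_k(\sigma^\circ-m)+\tilde f_k(\omega^k+g^k)-f_k(\omega^k),\qquad g^{k+1}=\beta Ju^k-b_ku^{k-1}.\tag{10}$$
We claim that for $1\le j\le K$, $\ell\in\{0,1\}$ and every frequency $\lambda$ compatible with the period,
$$\frac1N\sum_im_i^\ell e^{\mathrm i\lambda\omega_i^j}\to\mathbb E\,\sigma^\ell e^{\mathrm i\lambda\Omega_j}.\tag{11}$$
The induction step rests on the next lemma, which is proved in Appendix A.

**Lemma 1.** Fix $0\le k<K$, $\ell$ and $\lambda$. Let $\mathcal C_N$ be deterministic sets of arrays $\theta=(m,\omega^1,\dots,\omega^{k+1})$, with the $\omega^j$ taken modulo the period. Assume that along every sequence $\theta_N\in\mathcal C_N$ we have $1-|m|^2/N\to F$, and that Eq. (11) holds for $1\le j\le k$. Run Eq. (10) with $\sigma^\circ\sim\nu_m$, and let $e(\theta,J)$ be the $L^2(\nu_m)$ norm of
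$$\frac1N\sum_i\Bigl[(\sigma^\circ_i)^\ell e^{\mathrm i\lambda(\omega_i^{k+1}+g_i^{k+1})}-e^{-\lambda^2r_{k+1}/2}\,m_i^\ell e^{\mathrm i\lambda\omega_i^{k+1}}\Bigr].$$
Then $\sup_{\theta\in\mathcal C_N}e(\theta,J)\to0$ in probability.

**Proof of Theorem 1.** Assume Eq. (11) for $j\le k$. Then there are sets $\mathcal C_N$ as in the lemma that contain the actual array whp, conditionally on $\mathcal E$. The average of the first term in the lemma involves only $\sigma^\circ$ and $\tilde\omega^{k+1}$, so it tends to $e^{-\lambda^2r_{k+1}/2}\,\mathbb E\sigma^\ell e^{\mathrm i\lambda\Omega_{k+1}}$. This gives Eq. (11) for $j=k+1$.

Using Eq. (11) for $j=K$,
$$\frac1N|m-f_K(\omega^K)|^2\to1-F-2\,\mathbb E\,\sigma f_K(\Omega_K)+\mathbb Ef_K(\Omega_K)^2 .$$
The limit is negative by Eq. (8), which is impossible. $\square$

## IV. An update that attains the bound at high temperature

**Theorem 2.** There is an absolute constant $\beta_0\in(0,1)$ such that, for $0<\beta\le\beta_0$, some synchronous update has $F_N\to F_*$.

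Because $(1/M)'>1$ on $(0,\infty)$, taking $v=\beta$ in Eq. (6) gives $F_*>F_{\rm G}$. The expansion $1/M(t)=1+t+\frac23t^3+O(t^4)$ shows where the two first differ:
$$\frac1{F_*}=(1+\beta)^2+\frac23\beta^3+O(\beta^4),\qquad\frac1{F_{\rm G}}=(1+\beta)^2+\frac{16}3\beta^3+O(\beta^4).$$

### A. The single-site law

Let $v$ be a minimiser in Eq. (6), and put
$$t=\beta^2+v,\qquad\gamma=\frac v\beta,\qquad\kappa=\frac v{\beta^2M(t)}.$$
Take a uniform spin $\sigma$ and standard Gaussian variables $z$ and $g$, all independent. Set $\omega=t\sigma+\beta z+\sqrt v\,g$ and $p=(1+\tanh\omega)/2$. Given these variables, draw
$$\frac{1+m}2\sim\mathrm{Beta}\Bigl(\kappa p+\frac{1+\sigma}2,\ \kappa(1-p)+\frac{1-\sigma}2\Bigr),\qquad s=(\kappa+1)m-\kappa\tanh\omega .\tag{12}$$

We have $\Pr[\sigma=1\mid\omega]=p$. By Beta–Bernoulli conjugacy, the law of $(1+m)/2$ given $\omega$ alone is $\mathrm{Beta}(\kappa p,\kappa(1-p))$, and $\mathbb E[\sigma\mid s,\omega]=m$. The first two moments of the Beta distribution give
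$$\mathbb E[s\mid\sigma,z,g]=\sigma,\qquad\mathbb Es^2=\frac t{\beta^2},\qquad\mathbb E(1-m^2)=\frac{\kappa M(t)}{\kappa+1}=F_*.\tag{13}$$

### B. The auxiliary variable

The *type* of a family of vectors in $\mathbb R^N$ is the empirical law of their entries. A type is *near* a given law if their quadratic Wasserstein distance is at most $\delta_N$, where $\delta_N\to0$ sufficiently slowly. We write $\mathsf h$ for differential entropy and $H$ for Shannon entropy.

Let $\mathcal T(\sigma)$ be the set of $s\in\mathbb R^N$ for which the type of $(\sigma,s,(\beta J+v)s)$ is near the law of the scalar variables $(\sigma,s,\omega)$. Let $\mathcal T=\bigcup_\sigma\mathcal T(\sigma)$.

**Lemma 2.** For $\beta\le\beta_0$, whp over $J$ and $\sigma\sim\pi$,
$$\begin{aligned}N^{-1}\log\operatorname{Vol}\mathcal T(\sigma)&\ge\mathsf h(s\mid\sigma,\omega)-\gamma^2/4-o(1),\\ N^{-1}\log\operatorname{Vol}\mathcal T&\le\mathsf h(s,\omega)-\mathsf h(\omega\mid\sigma)-\beta^2/4-\gamma^2/4+o(1).\end{aligned}$$

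**Proof.** The first bound is proved in Appendix B. For the second, fix $s$. The vector $\omega=(\beta J+v)s$ is Gaussian, with mean $vs$ and covariance $\beta^2(|s|^2I+ss^{\mathsf T})/N$. By Eq. (13), $\mathbb Es\omega=t$, and we also have $\mathbb E\omega^2=t+t^2$. On pairs $(s,\omega)$ of the prescribed type, the log-density of $\omega$ per site therefore tends to
$$-\frac12\log2\pi t-\frac1{2t}\Bigl[\mathbb E(\omega-vs)^2-\frac{(\mathbb Es(\omega-vs))^2}{2\mathbb Es^2}\Bigr]=-\frac12\log2\pi et-\frac{\beta^2+\gamma^2}4 .$$
By Sanov's theorem [12] with a Gaussian reference measure, these pairs have volume at most $e^{N\mathsf h(s,\omega)+o(N)}$. Since $\mathsf h(\omega\mid\sigma)=\frac12\log2\pi et$, this bounds $\mathbb E\operatorname{Vol}\mathcal T$, and Markov's inequality gives the claim. $\square$

If both bounds of Lemma 2 hold, we draw $w=s$ uniformly from $\mathcal T(\sigma)$. Otherwise we let $w$ be a failure flag together with $\sigma$ itself.

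### C. Conditional independence

**Proof of Theorem 2.** Outside the failure event, the relative entropy of the kernel with respect to the uniform law on $\mathcal T$ is the logarithm of the ratio of the two volumes. The failure event contributes $o(N)$ to the mutual information. Hence
$$N^{-1}I(\sigma;w\mid J)\le\log2-H(\sigma\mid s,\omega)-\beta^2/4+o(1),$$
where $H(\sigma\mid s,\omega)$ refers to the single-site law. For $\beta<1$ we have $N^{-1}H(\sigma\mid J)\to\log2-\beta^2/4$ [9], and so
$$N^{-1}H(\sigma\mid w,J)\ge H(\sigma\mid s,\omega)-o(1).\tag{14}$$

Let $\omega=(\beta J+v)s$, and let $\hat m_i$ be $(s_i+\kappa\tanh\omega_i)/(\kappa+1)$ truncated to $[-1+\epsilon,1-\epsilon]$. On failure put $\hat m=0$. The type condition shows that $-N^{-1}\mathbb E\log\nu_{\hat m}(\sigma)$ tends to $H(\sigma\mid s,\omega)$ when $N\to\infty$ and then $\epsilon\to0$. Moreover,
$$-\mathbb E\log\nu_{\hat m}(\sigma)-H(\sigma\mid w,J)=\mathcal D_N+\mathbb E\,\mathrm{KL}(\nu_{m(w)}\|\nu_{\hat m}).$$
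By Eq. (14), both terms on the right are negligible compared with $N$ in this limit. Thus $\mathcal D_N=o(N)$. Pinsker's inequality gives $\mathbb E|m(w)-\hat m|^2/N\to0$ in the same limit, and Eq. (13) gives $F_N\to F_*$. $\square$

## V. Soft spins and the spin-glass phase

**Theorem 3.** There is an absolute constant $C$ such that, for every $0<T<1$:

- (i) every synchronous update has $\limsup F_N\le2T^2$;
- (ii) some synchronous update has $\liminf F_N\ge T^2/C$;
- (iii) some exact update has $\liminf F_N\ge T^2/\bigl(C\sqrt{\log(1+\beta)}\bigr)$.

Only a fraction of order $T^2$ of the spins have local fields comparable to $T$. The couplings among these soft spins form a matrix whose bulk spectrum has width of order $T$. Once the other spins are held fixed, a self-coupling of order $T$ is therefore enough.

### A. Input from the Parisi solution

Let $x(u)$ be the distribution function of the Parisi measure, and let $q=q_{\max}$ be the top of its support. Let $\Phi$ and $X$ solve
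$$\partial_u\Phi=-\tfrac{\beta^2}2\bigl[\partial_h^2\Phi+x(u)(\partial_h\Phi)^2\bigr],\qquad dX_u=\beta^2x(u)\,\partial_h\Phi(u,X_u)\,du+\beta\,dB_u,$$
with $\Phi(1,h)=\log\cosh h$ and $X_0=0$. The law of $X_1/\beta$ is the local-field distribution $P(1,y)$ of Ref. [4].

We use two results that hold for all $\beta>1$.

- Aronow and Lopatto [13, Theorem 1.2] proved that the overlaps of independent replicas converge jointly in law to $\varepsilon_a\varepsilon_bU_{ab}$. Here the $\varepsilon_a$ are independent signs and $U$ is the overlap array of the Ruelle cascade of the Parisi measure. The cascade is supported on the sphere of squared radius $q$.
- Building on Lopatto's theorem that the support is $[0,q]$ [14], Chen [15, Theorem 1.2 and Proposition 2.1] proved that
$$\mathbb E\operatorname{sech}^2X_q=1-q<2T^2,\qquad\mathbb E\operatorname{sech}^4X_q=T^2 .\tag{15}$$

Let $\psi(u)=\mathbb E[\operatorname{sech}^2X_1\operatorname{sech}^2X_1']$, where $X$ and $X'$ coincide up to time $u$ and evolve independently afterwards. This function is continuous. On $[q,1]$ the drift is $\beta^2\tanh X_u$, so $\mathbb E[\operatorname{sech}^2X_1\mid X_q]=M_{X_q}(\beta^2(1-q))$. This is at most $\operatorname{sech}^2X_q$. With Eqs. (3) and (15) we obtain
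$$\mathbb E\operatorname{sech}^2X_1<2T^2,\qquad\psi(q)\ge e^{-4}T^2 .\tag{16}$$

**Lemma 3.** For independent replicas $\sigma$ and $\sigma'$, in probability,
$$\frac1N\sum_i\Delta_i(\sigma)\to\mathbb E\operatorname{sech}^2X_1,\qquad\frac1N\sum_i\Delta_i(\sigma)\Delta_i(\sigma')-\psi\Bigl(\frac{|\sigma\cdot\sigma'|}N\Bigr)\to0 .$$

This follows from a standard cavity computation, given in Appendix D. Part (i) of Theorem 3 follows from Eqs. (5) and (16).

### B. Selecting the soft spins

Draw $n$ replicas $\sigma^1,\dots,\sigma^n$ independently of $\sigma$, and reveal $\sigma$ on a uniformly random set of $\lceil\sqrt N\rceil$ sites. Let $\sigma^*$ be the replica with the largest absolute overlap with $\sigma$ on these sites. The sampled overlaps estimate the full ones to within $o(1)$.

In the cascade, $\max_{a\le n}U_{0a}\to q$ as $n\to\infty$. We may therefore fix $n$, depending on $T$, such that $\mathbb E\psi(\max_{a\le n}U_{0a})\ge\psi(q)/2$.

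Put each unrevealed site $i$ into a set $S$ independently, with probability $\Delta_i(\sigma^*)$. By Lemma 3 and Eq. (16),
$$|S|\le3T^2N\ \text{ whp},\qquad\liminf\ \mathbb E\frac1N\sum_{i\in S}\Delta_i(\sigma)\ge\frac{T^2}{2e^4}.\tag{17}$$
The choice of $S$ depends on $\sigma$ only through the revealed spins.

Let $J_S$ be the submatrix of $J$ on $S$, and split $J_S+4TI=A_+-A_-$ into its positive and negative parts. For a fixed set with $|S|\le3T^2N$, we have $A_-=0$ whp, since $2\sqrt3<4$. The norm $\|A_-\|_F$ is a 1-Lipschitz function of $J$, and there are at most $e^{CNT^2\log(1+\beta)}$ such sets. By Eq. (1), whp and simultaneously for all of them,
$$\|A_-\|_F\le L=CT\sqrt{\log(1+\beta)}.\tag{18}$$
Consequently $\beta(A_+)_{ii}=4+o(1)$ for all but $o(N)$ sites of $S$. If the size bound or Eq. (18) fails, we reveal all spins.

### C. The two updates

**Proof of Theorem 3(ii).** Let $w$ consist of the data of Sec. V B, the spins outside $S$, and $A_+\sigma_S+\xi$ with $\xi\sim\mathcal N(0,A_+/\beta)$. Given $w$, the spins in $S$ have a law
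$$\nu(\sigma)\propto\exp\bigl(h\cdot\sigma-\tfrac\beta2\sigma^{\mathsf T}A_-\sigma\bigr)$$
for some vector $h$.

By Brouwer's theorem there is a vector $\hat m$ with $\hat m=\tanh(h-\beta A_-\hat m)$. Then $d\nu/d\nu_{\hat m}\propto e^{-V}$, where $V=\frac\beta2(\sigma-\hat m)^{\mathsf T}A_-(\sigma-\hat m)\ge0$. Hence
$$\mathrm{KL}(\nu\|\nu_{\hat m})\le-\log\mathbb E_{\nu_{\hat m}}e^{-V}\le\mathbb E_{\nu_{\hat m}}V\le\tfrac\beta2\operatorname{tr}A_-\le\tfrac\beta2L\sqrt N .$$
The product measure closest to $\nu$ is the one with the same mean, so $\mathcal D_N=O(\sqrt N)$.

Equation (4) applies to each $i\in S$, conditionally on the data used to choose $S$. Together with Eqs. (3) and (17), it gives $\liminf F_N\ge T^2/(2e^8)$. $\square$

**Proof of Theorem 3(iii).** Keep each site of $S$ independently with probability $p=\min\{1,T/L\}$, and call the resulting set $S'$. Let $B$ be the off-diagonal part of $A_-$, restricted to $S'$. Given $J$, $S$ and $\sigma$, we have $\mathbb E\|B\|_F^2\le p^2L^2\le T^2$. So $\|B\|\le2T$ with conditional probability at least $3/4$.

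On this event the matrix $A'=(A_+)_{S'}-B+2TI$ is positive semidefinite and has the same off-diagonal entries as $J_{S'}$. Reveal the spins outside $S'$ and the Gaussian field associated with $A'$. On the complementary event, reveal all spins. In both cases the spins are exactly independent given $w$.

For all but $o(N)$ sites of $S'$ we have $\beta A'_{ii}=6+o(1)$. Also, $N^{-1}\sum_{i\in S'}\Delta_i$ is concentrated around $pN^{-1}\sum_{i\in S}\Delta_i$. Equations (3), (4) and (17) then give $\liminf F_N\ge3pT^2/(8e^{10})$. $\square$

## VI. Discussion

The self-coupling of SyncMC has a different status in the two phases. Above the transition, conditional independence by itself keeps the mobility strictly below the heat-bath value, and at high temperature the Gaussian choice is close to optimal. At low temperature the Gaussian choice loses an exponentially large factor, whereas the best synchronous update stays within a constant factor of the heat-bath value.

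*Relation to earlier work.* References [1–4,16,17] analyse or implement samplers with Gaussian auxiliary variables, and Ref. [18] compares SyncMC with single-spin dynamics. Minimising the information in a variable that produces conditional independence is Wyner's problem [5], and our optimisation is its analogue for the conditional variance. Austin [6] and Eldan [7] construct economical approximate decompositions of general measures into product measures. We know of no earlier determination of an optimal decomposition of the SK measure.

Two devices in the proofs are borrowed. Using nearly orthogonal replicas to obtain estimates that are uniform in the magnetisation, as in Appendix A, is an idea from the generalised TAP approach [19]. Improving a second-moment bound by concentration, as in Appendix B, goes back to Frieze [20]. The scaling picture of soft spins is that of the classical stability argument [21].

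*Limitations.* All results concern equilibrium at zero field. Mobility is a one-step quantity, and we draw no conclusion about mixing times. The updates of Secs. IV and V are existence results and are not claimed to be efficient. Theorem 2 is proved only for small $\beta$ and with $\mathcal D_N=o(N)$. We do not know whether $F_*$ is attained for all $\beta<1$, or by an exact update.

*Outlook.* Equation (6) has a natural candidate extension to $T<1$, in which $M(\beta^2+v)$ is replaced by $\mathbb EM_{X_1}(v)$. Proving it would express the optimal mobility through the local-field distribution $P(1,y)$. It would also be interesting to remove the logarithm in Theorem 3(iii).

## Appendix A: State evolution uniformly in the magnetisation

We prove Lemma 1. Let $u'^j$ be the iterates of Eq. (10) for a second, independent sample from $\nu_m$, with the same $\theta$ and $J$. Write $\mathbb E_m$ for the average over the two samples.

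First take a deterministic sequence $\theta_N\in\mathcal C_N$, and pass to a subsequence along which its type converges. State evolution applies, with site data consisting of $\theta$ and the two samples. By induction, the two copies of $g^j$ are asymptotically $\mathcal N(0,r_j)$, independent of each other and of the data.

Indeed, suppose this holds for $j$. By Eq. (9), $u^j$ and $u'^j$ are then centred and independent given $\theta$, so their mean product is zero. Equation (11) identifies $\beta^2\mathbb E(u^j)^2$ with $r_{j+1}$, and the Onsager coefficient with $b_j$. This gives the statement for $j+1$.

It follows that, for some $\epsilon_N\to0$ and every $\theta\in\mathcal C_N$, the set
$$G_\theta=\Bigl\{J':\ e(\theta,J')+\sum_{j\le k}\mathbb E_m\bigl(u^j\cdot u'^j/N\bigr)^2\le\epsilon_N\Bigr\}$$
has probability at least $1/2$. Here the iterates are computed with $J'$.

Fix $\delta>0$, and choose a $\delta$-net of $\mathcal C_N$ in the supremum norm with at most $e^{C_\delta N}$ points. By Eq. (1) there is a constant $L_\delta$ such that, whp, every point $\theta$ of the net has some $J'\in G_\theta$ with $\|J-J'\|_F\le L_\delta$. Denote the iterates for this $J'$ by $\bar u^j$ and $\bar g^j$. Then
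$$\mathbb E_m|(J-J')\bar u^j|^2\le L_\delta^2\,\bigl\|\mathbb E_m\bar u^j\bar u^{j\mathsf T}\bigr\|_F=L_\delta^2\bigl[\mathbb E_m(\bar u^j\cdot\bar u'^j)^2\bigr]^{1/2}\le L_\delta^2\sqrt{\epsilon_N}\,N .$$

The difference of the two iterations satisfies
$$g^{j+1}-\bar g^{j+1}=\beta J(u^j-\bar u^j)+\beta(J-J')\bar u^j-b_j(u^{j-1}-\bar u^{j-1}).$$
On $\|J\|\le3$, induction gives $\mathbb E_m|g^{k+1}-\bar g^{k+1}|^2=o(N)$. Hence $e(\theta,J)\to0$ uniformly on the net.

If $\theta$ is moved by at most $\delta$, the two samples can be coupled to differ on average at no more than $\delta N$ sites. So $e$ changes by $O(\sqrt\delta)$. Letting $\delta\to0$ completes the proof. $\square$

## Appendix B: Lower bound on the volume

In the single-site law of Sec. IV A, put
$$\eta=(\sigma,z),\qquad\zeta=\beta(s-\sigma)/\sqrt v,\qquad Y=(\zeta,g),$$
and let $P$ be the law of $(\eta,Y)$. Then $\mathbb E[\zeta\mid\eta,g]=0$ and $\mathbb E\zeta^2=1$. Define
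$$\mathcal K=\mathrm{KL}\bigl(P\,\|\,P_\eta\otimes\mathcal N(0,I_2)\bigr)=\tfrac12\log2\pi e-\mathsf h(\zeta\mid\eta,g).$$

For a symmetric $2\times2$ matrix $\Theta$ with Frobenius norm $|\Theta|<1$, let $\Sigma_\Theta$ be the $4\times4$ matrix with diagonal blocks $I_2$ and off-diagonal blocks $\Theta$. Let $e^{\ell_\Theta}$ be the density of $\mathcal N(0,\Sigma_\Theta)$ with respect to $\mathcal N(0,I_4)$. Let $P_2$ be the law of $(\eta,Y,Y')$, where $Y$ and $Y'$ are independent copies given $\eta$, and put $\Lambda(\Theta)=\log\mathbb E_{P_2}e^{\ell_\Theta(Y,Y')}$.

Appendix C shows that, as $\beta\to0$,
$$1-\gamma^2\sim2\beta^2,\qquad\mathcal K\to0,\qquad\Lambda(\Theta)\le C\bigl(\beta^3|\Theta|^2+\beta^2|\Theta|^3+|\Theta|^5\bigr)+\epsilon_\beta|\Theta|^4,\tag{B1}$$
where $\epsilon_\beta\to0$ and the last bound holds for $|\Theta|\le1/C$.

Now take independent copies $\eta_1,\dots,\eta_N$ of $\eta$ and an independent GOE matrix $W$. Let $\mathcal S$ be the set of $\zeta\in\mathbb R^N$ for which the type of $(\eta,\zeta,(W+\gamma)\zeta)$ is near $P$. Let $V$ be the standard Gaussian measure of $\mathcal S$.

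*First moment.* Given $\zeta$, the vector $W\zeta$ is distributed as $(|\zeta|G+\xi\zeta)/\sqrt N$, with $G$ a standard Gaussian vector and $\xi$ a standard Gaussian variable.

Require that $\xi/\sqrt N$ be close to $-\gamma/2$. This has exponential rate $\gamma^2/8$. Require also that the type of $(\eta,\zeta,G)$ be close to the law of $(\eta,\zeta,g-\gamma\zeta/2)$. By the usual change of measure, this has rate at most $\mathcal K+\gamma^2/8$. Together these conditions put $\zeta$ in $\mathcal S$, so
$$\mathbb EV\ge e^{-N(\mathcal K+\gamma^2/4)-o(N)}.\tag{B2}$$

*The Gram matrix of two copies.* The second moment $\mathbb EV^2$ is the probability that two independent standard Gaussian vectors $\zeta,\zeta'$ both lie in $\mathcal S$. Put $g=(W+\gamma)\zeta$ and $g'=(W+\gamma)\zeta'$. On this event the normalised Gram matrix of $(\zeta,g,\zeta',g')$ is within $o(1)$ of some $\Sigma_\Theta$, with
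$$\Theta=\begin{pmatrix}a&b\\b&a'\end{pmatrix},\qquad|a|,|b|,|a'|\le1 .$$

To find its large-deviation rate, rescale $\zeta$ and $\zeta'$ to length $\sqrt N$, and let $e_\pm$ be the unit vectors along $\zeta\pm\zeta'$. The Gram matrix is a continuous function of three independent quantities:

- the overlap $a$, with rate $-\frac12\log(1-a^2)$;
- the $2\times2$ block $B$ of $W$ in the basis $e_\pm$, with rate $\frac14\operatorname{tr}B^2$;
- the Gram matrix $S$ of the components of $We_\pm$ orthogonal to this plane, with rate $\frac12(\operatorname{tr}S-2-\log\det S)$.

For $|a|<1$, it equals $\Sigma_\Theta$ exactly when $B$ and $S$ are diagonal and
$$B_\pm+\gamma=\frac{\pm b}{1\pm a},\qquad S_\pm+\frac{b^2}{(1\pm a)^2}=\frac{1\pm a'}{1\pm a}.$$
By the contraction principle [12], the rate is $\gamma^2/2+\mathcal I(\Theta)$. With $\tilde b=b/(1-a^2)$,
$$\begin{aligned}\mathcal I(\Theta)&=-\tfrac12\log(1-a^2)+\gamma a\tilde b+\tfrac12(1+a^2)\tilde b^2+\tfrac12\sum_\pm(S_\pm-1-\log S_\pm)\\&\ge\tfrac12(1-\gamma^2)a^2+\tfrac14a^4+\tfrac12(\tilde b+\gamma a)^2+\tfrac12(S_+-1-\log S_+).\end{aligned}$$

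We have $|b|\le|\tilde b|\le|a|+|\tilde b+\gamma a|$ and $a'=a+(1+a)(S_+-1)+(1-a)b\tilde b$. Therefore
$$|\Theta|\le C\bigl(|a|+|\tilde b+\gamma a|+\min\{1,|S_+-1|\}\bigr).$$
Since $|\Theta|\le2$, there is an absolute constant $c_0>0$ such that
$$\mathcal I(\Theta)\ge c_0\bigl[(1-\gamma^2)|\Theta|^2+|\Theta|^4\bigr].\tag{B3}$$

*The types, given the Gram matrix.* The law of $(\zeta,g,\zeta',g')$ is rotationally invariant and independent of $\eta$. Given its Gram matrix $\Sigma$, this array is distributed as $\Gamma(\Gamma^{\mathsf T}\Gamma/N)^{-1/2}\Sigma^{1/2}$, where $\Gamma$ is a standard Gaussian $N\times4$ matrix.

Suppose that $\Sigma\to\Sigma_\Theta$ with $|\Theta|\le1/C$. The frame $\Gamma(\Gamma^{\mathsf T}\Gamma/N)^{-1/2}$ is independent of $\Gamma^{\mathsf T}\Gamma$. So on an independent event of probability at least $1/2$, the array is within $o(\sqrt N)$ of $\Gamma\Sigma_\Theta^{1/2}$.

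The rows of $(\eta,\Gamma\Sigma_\Theta^{1/2})$ are independent, with law $Q_\Theta=P_\eta\otimes\mathcal N(0,\Sigma_\Theta)$. By Sanov's theorem, the conditional rate for both types to be near $P$ is at least the minimum of $\mathrm{KL}(\mu\|Q_\Theta)$ over laws $\mu$ whose $(\eta,Y)$ and $(\eta,Y')$ marginals both equal $P$. For such $\mu$, the Gibbs variational inequality gives
$$\mathrm{KL}(\mu\|Q_\Theta)=2\mathcal K+\mathrm{KL}(\mu\|P_2)-\mathbb E_\mu\ell_\Theta\ge2\mathcal K-\Lambda(\Theta).$$

*Second moment.* Fix a small absolute constant $\rho$, and then take $\beta$ small enough. By Eqs. (B1) and (B3), $\mathcal I\ge\Lambda$ for $|\Theta|\le\rho$. For $|\Theta|\ge\rho$ we bound the conditional probability by 1 and use $\mathcal I\ge c_0\rho^4\ge2\mathcal K$. In both cases the total rate is at least $2\mathcal K+\gamma^2/2$.

The range of $\Theta$ is compact, so Eq. (B2) gives $\mathbb EV^2\le e^{o(N)}(\mathbb EV)^2$. By the Paley–Zygmund inequality, $V\ge\mathbb EV/2$ with probability at least $e^{-o(N)}$.

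By concentration of measure, $(\sigma,z,W)$ is whp close to a point of this event: within Hamming distance $o(N)$, Euclidean distance $o(\sqrt N)$ and Frobenius distance $o(1)$, respectively. Such a change moves the types by $o(1)$. After enlarging $\delta_N$ and converting Gaussian measure into volume, we obtain whp
$$N^{-1}\log\operatorname{Vol}\mathcal S\ge\mathsf h(\zeta\mid\eta,g)-\gamma^2/4-o(1).$$

*Return to the SK model.* Let $\Pi=I-\sigma\sigma^{\mathsf T}/N$. Up to a term of norm $o(1)$, the planted matrix can be realised as
$$J=\Pi W\Pi+\bigl(\beta\sigma\sigma^{\mathsf T}+\Pi z\,\sigma^{\mathsf T}+\sigma z^{\mathsf T}\Pi\bigr)/N .$$
For $\zeta\in\mathcal S$, the products $\sigma\cdot\zeta$, $z\cdot\zeta$ and $\sigma\cdot W\zeta$ are $o(N)$. With $s=\sigma+\sqrt v\,\zeta/\beta$, it follows that
$$(\beta J+v)s=t\sigma+\beta z+\sqrt v\,(W+\gamma)\zeta+o(\sqrt N).$$
Thus $s\in\mathcal T(\sigma)$, after enlarging $\delta_N$ once more. The change of variables turns $\mathsf h(\zeta\mid\eta,g)$ into $\mathsf h(s\mid\sigma,\omega)$. This proves the first bound of Lemma 2 in the planted model, and hence in the true one. $\square$

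## Appendix C: Estimates for the Beta law

We prove Eq. (B1). Stationarity in Eq. (6) gives
$$\gamma^2=\frac{(\mathbb E\operatorname{sech}^2\omega)^2}{\mathbb E\operatorname{sech}^4\omega}<1 .$$
Hence $v<\beta$, and $t\to0$ as $\beta\to0$. Since $\operatorname{sech}^2\omega=1-\omega^2+O(\omega^4)$, we get $1-\gamma^2\sim2t^2$. It follows that $t\sim v\sim\beta$ and $\kappa\sim1/\beta$.

Put $\bar m=\mathbb E[m\mid\eta,g]=(\kappa\tanh\omega+\sigma)/(\kappa+1)$, so that $\zeta=(\kappa+1)(m-\bar m)/\sqrt{\kappa M(t)}$. The moments of the Beta distribution give
$$\mathbb E[\zeta^2\mid\eta,g]=c_\beta(1-\bar m^2),\qquad\bigl|\mathbb E[\zeta^3\mid\eta,g]\bigr|\le C\beta^{1/2}|\bar m|,\tag{C1}$$
where the constant $c_\beta$ tends to 1. A $\mathrm{Beta}(\alpha,\alpha')$ variable is sub-Gaussian with variance proxy $1/[4(\alpha+\alpha'+1)]$ [22]. Therefore $Y$ is sub-Gaussian given $\eta$, uniformly in $\eta$ and in small $\beta$.

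*Entropy.* By Stirling's bounds for the log-gamma and digamma functions, the entropy of $\mathrm{Beta}(\alpha,\alpha')$ is
$$\frac12\log\frac{2\pi e\,\alpha\alpha'}{(\alpha+\alpha')^3}+O\Bigl(\frac1\alpha+\frac1{\alpha'}\Bigr)$$
for all $\alpha,\alpha'>0$. In Eq. (12), $1/\alpha+1/\alpha'\le4\cosh^2\omega/\kappa$. Hence $\mathcal K=-\frac12\mathbb E\log(1-\bar m^2)+o(1)$. This tends to zero, because
$$1\ge1-\bar m^2\ge\Bigl(\frac\kappa{\kappa+1}\Bigr)^2\operatorname{sech}^2\omega .$$

*The function $\Lambda$.* Let $H_n(\eta)$ be the conditional mean, given $\eta$, of the $n$th Hermite tensor of $Y$. Mehler's formula gives the Taylor expansion
$$e^{\Lambda(\Theta)}=1+\sum_{n=1}^4\frac1{n!}\,\mathbb E\langle H_n,\Theta^{\otimes n}H_n\rangle+O(|\Theta|^5).$$
The remainder is uniform for $|\Theta|\le1/C$, by the sub-Gaussian bound.

In $L^4$ we have $\bar m=\frac\kappa{\kappa+1}\tanh(\sqrt v\,g)+O(\beta)$. The first term is $O(\beta^{1/2})$ and is independent of $\eta$. Equation (C1) then gives the following estimates.

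- $H_1=0$.
- The only nonzero entry of $H_2$ is $\mathbb E[\zeta^2\mid\eta]-1$. It has mean zero and differs from a constant by $O(\beta^{3/2})$ in $L^2$. So $\mathbb E|H_2|^2=O(\beta^3)$.
- The nonzero entries of $H_3$ are $\mathbb E[\zeta^3\mid\eta]$ and $\mathbb E[\zeta^2g\mid\eta]=-c_\beta\mathbb E[\bar m^2g\mid\eta]$. So $\mathbb E|H_3|^2=O(\beta^2)$.
- $\mathbb E|H_4|^2\to0$, by $\mathcal K\to0$, Pinsker's inequality and the uniform tail bound.

Since $\Lambda\le e^\Lambda-1$, this proves Eq. (B1). $\square$

## Appendix D: Local fields of two replicas

We prove Lemma 3. For $i=1,2$, let $\phi_i$ be one of $1$, $\Delta_i(\sigma)$ and $\Delta_i(\sigma)\Delta_i(\sigma')$. Let $\bar\phi_i(u)$ be $1$, $\mathbb E\operatorname{sech}^2X_1$ or $\psi(u)$, respectively. Expanding the squares and using the symmetry among sites, it suffices to show that for every continuous function $G$,
$$\mathbb E\bigl[G(|\sigma\cdot\sigma'|/N)\,\phi_1\phi_2\bigr]\to\int G(u)\,\bar\phi_1(u)\,\bar\phi_2(u)\,dx(u).\tag{D1}$$

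Remove sites 1 and 2, whose mutual coupling is negligible. The remaining spins form an SK model at inverse temperature $\beta\sqrt{1-2/N}$. Its Boltzmann distribution is within $o(1)$ in total variation of the one at $\beta$, because the energy per spin concentrates [23, Chap. 3].

The fields $y_1$ and $y_2$ are independent Gaussian processes on the remaining configurations, and their covariance is the overlap up to $o(1)$. Restoring the two sites reweights the configurations by $\cosh\beta y_1\cosh\beta y_2$. The normalising factor is at least 1 and has bounded moments, so its inverse can be approximated by polynomials. The left-hand side of Eq. (D1) is therefore, up to $o(1)$, a continuous function of the law of the overlap array.

By Ref. [13], we may evaluate this function on the Ruelle cascade. The signs $\varepsilon_a$ drop out, because all the functions involved are even in each field.

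For a cascade with finitely many levels, the reweighting preserves the law of the overlaps and changes the law of the field increments level by level [23, Chap. 4]. The change factorises over the two sites, because the logarithm of the weight is a sum of two terms. Given the overlap $u$, the fields $\beta y_i$ of the two replicas at each site are then distributed as $(X_1,X_1')$, branching at time $u$ [24]. Both sides are continuous in the Parisi measure, so Eq. (D1) follows. $\square$

## References

1. J. Martens and I. Sutskever, *Parallelizable sampling of Markov random fields*, AISTATS (2010).
2. Y. Zhang, C. Sutton, A. Storkey and Z. Ghahramani, *Continuous relaxations for discrete Hamiltonian Monte Carlo*, NeurIPS (2012).
3. Y. Kabashima, arXiv:2609.38790.
4. Y. Kabashima, *Parisi's solution of the Sherrington–Kirkpatrick model from synchronous Monte Carlo dynamics*, arXiv:2610.05557.
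5. A. D. Wyner, IEEE Trans. Inf. Theory **21**, 163 (1975).
6. T. Austin, Kybernetika **56**, 459 (2020).
7. R. Eldan, Probab. Theory Relat. Fields **176**, 737 (2020).
8. K. Marton, Ann. Probab. **24**, 857 (1996).
9. M. Aizenman, J. L. Lebowitz and D. Ruelle, Commun. Math. Phys. **112**, 3 (1987).
10. E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).
11. A. Javanmard and A. Montanari, Inf. Inference **2**, 115 (2013).
12. A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998).
13. P. M. Aronow and P. Lopatto, *Overlap structure of mixed even p-spin models*, arXiv:2609.17442.
14. P. Lopatto, *Full replica symmetry breaking in the Sherrington–Kirkpatrick model*, arXiv:2607.11756.
15. H.-B. Chen, *FRSB in the SK spin glass: convergence to full-interval support at zero temperature*, arXiv:2607.18032.
16. C. C. Margossian *et al.*, arXiv:2110.10801.
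17. X. Chen, H. Liu, Y. Yin and X. Zhang, arXiv:2505.05185.
18. Y. Kabashima, arXiv:2610.24942.
19. W.-K. Chen, D. Panchenko and E. Subag, Commun. Pure Appl. Math. **76**, 1329 (2023).
20. A. M. Frieze, Discrete Math. **81**, 171 (1990).
21. R. G. Palmer and C. M. Pond, J. Phys. F **9**, 1451 (1979).
22. O. Marchal and J. Arbel, Electron. Commun. Probab. **22**, no. 54 (2017).
23. D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013).
24. A. Auffinger and A. Jagannath, *On spin distributions for generic p-spin models*, arXiv:1802.07291.
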